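# A Simple Proof of the Composition Theorem for Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty's Composition Theorem turns an exact learner for a class $\mathcal C$, with hypotheses from a class of constant VC-dimension, into a polynomial time exact learner for all functions $f(g_1,\ldots,g_m)$ with $f$ arbitrary and $g_1,\ldots,g_m\in\mathcal C$. We give a short proof of this theorem, including its query bound. The new learner is a single deterministic loop that keeps a growing pool of paused copies of the given learner. The pool separates every two counterexamples ever received, so Sauer's Lemma bounds their total number directly. No PAC simulation, consistency algorithm or restart is needed.

## 1 Introduction

Let $\mathcal C^*$ be the class of all boolean functions of members of $\mathcal C$. Ben-David, Bshouty and Kushilevitz [BBK97] showed how to learn $\mathcal C^*$ from equivalence queries, given a constant space learner for $\mathcal C$. Bshouty [B98, Theorem 2] removed the space restriction. His theorem says that a learner for $\mathcal C$ that asks $q$ queries from $\mathcal H$ in time $T$ yields a learner for $\mathcal C^*$ that asks
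$$p=(2mq)^{\text{VC-dim}(\mathcal H)\,\text{VC-dim}(\mathcal H^\perp)}$$
queries in time $poly(p,T)$.

The proof in [B98] first converts the learner, through the PAC model, into a randomized consistency algorithm. This is used to list a hypothesis for every splitting of a sample. An inner loop then fills in a table over these hypotheses. When two counterexamples conflict in the table, an outer loop enlarges the sample, discards the hypotheses and the table, and starts again. The analysis must relate the hypotheses of one phase to those of the next.

In this paper we show that the phases are unnecessary. We never replace a hypothesis. When a point joins the sample, each existing hypothesis already accounts for one of its two labels, and we resume a duplicate of the learner to account for the other. Two points that have once been told apart therefore stay apart, and the analysis reduces to three facts.

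- The counterexamples are distinguished by the hypotheses.
- The hypotheses are distinguished by the sample.
- The sample has fewer than $2mq$ points.

Two difficulties of the earlier argument also disappear. Claim 5 of [B98] needs the consistency algorithm, on an enlarged sample, to prolong its earlier simulation of the learner, which the construction in Claim 2 there does not ensure. Also, $p$ is shown there to bound one table, while a new table is filled in every phase. Here the simulations are prolonged by definition, and the count covers the whole execution.

Several ingredients are inherited. The two uses of Sauer's Lemma, and the observation that a conflicting pair contains a counterexample for some $g_i$, come from [BBK97, B98]. Branching a learner on an unknown label is a standard device [CFHW96, AL99, BPS09], as is feeding it a sample until it is consistent. Our contribution is the pool that only grows, together with the separation invariant that replaces the analysis by phases.

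Among later works, [BM06] studies composition with attribute-efficiently learnable classes, and [AL99, ABMS20, GGKM21] bound the optimal number of mistakes for composed classes. The latter bounds do not supply the running time required here. We are not aware of an earlier simplification of the proof in [B98]. We treat only its main theorem, and not its variants for other hypothesis classes and learning models.

**Organization:** Section 2 fixes the notation and the model. Section 3 contains the algorithm and the complete proof.

## 2 Preliminaries

### 2.1 VC-Dimension and the Dual Class

Let $\mathcal H$ be a class of boolean functions on $X$. Its VC-dimension is the largest size of a subset of $X$ on which $\mathcal H$ realizes all labelings. The *dual class* $\mathcal H^\perp$ consists of the functions $h\mapsto h(x)$ on $\mathcal H$, one for each $x\in X$. Put
$$\Phi_d(n)=\sum_{i=0}^d\binom ni .$$
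Then $\Phi_d(n)\le (n+1)^d$, with strict inequality when $d\ge2$ and $n\ge1$. The proof uses one outside result.

**Sauer's Lemma** [S72]. *A class of VC-dimension $d$ has at most $\Phi_d(n)$ different restrictions to a set of at most $n$ points.*

### 2.2 The Learning Model

In exact learning [A88] the learner proposes a hypothesis $G$ in an *equivalence query* $\mathrm{EQ}(G)$. If $G$ equals the target $F$, the answer is "YES" and the learner halts. Otherwise the answer is a *counterexample*, a point $a$ with $G(a)\ne F(a)$. We count the final query, so a learner that asks $q$ queries receives $q-1$ counterexamples. Section 3.1 discusses the other convention. The learner learns *from* $\mathcal H$ if all its queries belong to $\mathcal H$. Its bounds hold on every execution with a target in $\mathcal C$, so we may take it to be deterministic.

As in [B98], $\mathcal H$ is a class of formulas that can be recognized and evaluated in polynomial time. The time bound $T$ of the given learner is known, and is at least the length of a point.

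## 3 The Composition Theorem for Exact Learning

Fix $\mathcal C\subseteq\mathcal H$ and an algorithm ALG that learns $\mathcal C$ from $\mathcal H$ with at most $q$ queries in time $T$.

A *copy* $c$ is a simulation of ALG paused at a query, and $h_c$ denotes that query. A copy is *honest for* $g\in\mathcal C$ if every answer it has received was a true counterexample for the target $g$. We *abandon* a simulation if it halts, asks a query outside $\mathcal H$, or exceeds $T$ steps in total. We never answer "YES" to a simulation. An honest one is the beginning of a legal execution of ALG, so it is never abandoned and receives at most $q-1$ counterexamples.

We keep a set of points $Q$ and a pool of copies $\mathcal P$. Initially $Q$ is empty and $\mathcal P$ holds one copy, paused at the first query of ALG. They are modified only by the procedure in Figure 1, which never alters or removes a copy in $\mathcal P$.

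> **Procedure FORK$(x)$.**
>
> 1. If $x\in Q$, return. Otherwise add $x$ to $Q$.
> 2. For each copy $c$ that was in $\mathcal P$ at the start of this call:
>    - Let $\ell$ be the restriction of $h_c$ to $Q$, with the value at $x$ flipped.
>    - Make a duplicate $c'$ of $c$. While $h_{c'}(y)\neq\ell(y)$ for some $y\in Q$, give $y$ to $c'$ as a counterexample and run it to its next query.
>    - Add $c'$ to $\mathcal P$, unless it was abandoned.

Figure 1: *Adding a point to $Q$.*

**Lemma 1** *The following hold after any sequence of calls to FORK.*

1. *The hypotheses of different copies in $\mathcal P$ differ on $Q$.*
2. *For each $g\in\mathcal C$ there is a copy $c_g\in\mathcal P$ that is honest for $g$ and whose hypothesis agrees with $g$ on $Q$. The identity of $c_g$ changes at most $q-1$ times during the sequence.*

**Proof:** Both statements hold initially. Consider a call that adds a point $x$. The old copies differ from one another on $Q\setminus\{x\}$. Each of them produces at most one new copy, which agrees with it on $Q\setminus\{x\}$ and differs from it at $x$. This preserves (1).

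If $h_{c_g}(x)=g(x)$, keep $c_g$. Otherwise the labeling $\ell$ for $c_g$ is the restriction of $g$ to $Q$. The duplicate then receives only true counterexamples for $g$, and at least one. It stays honest, so it leaves the loop agreeing with $g$ on $Q$, and we take it as the new $c_g$. Each such change increases the number of counterexamples that $c_g$ has received, and this number is at most $q-1$. □

**Theorem 2 (Composition Theorem)** *Let $d=\text{VC-dim}(\mathcal H)\ge1$ and $d^\perp=\text{VC-dim}(\mathcal H^\perp)\ge 1$. The algorithm in Figure 2 learns every $F=f(g_1,\ldots,g_m)$, where $m\geq 1$, $f$ is any boolean function and $g_1,\ldots,g_m\in\mathcal C$, with at most*
$$\Phi_{d^\perp}\big(\Phi_d(2m(q-1))\big)\ \le\ p=(2mq)^{d\,d^\perp}$$
*counterexamples and in time $poly(p,T)$. Including the final query, it asks at most $p$ queries, or at most $p+1$ if $m=d=d^\perp=1$.*

The extra query in the last case cannot be avoided in general (Section 3.1).

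Write $x\sim y$ if $h_c(x)=h_c(y)$ for all $c\in\mathcal P$, and otherwise call $x$ and $y$ *separated*. Since the pool only grows, separated points stay separated. The algorithm stores its counterexamples, with their labels, in a set $S$. It does not need to know $m$.

> **Algorithm COMPOSE.**
>
> 1. Initialize $Q$ and $\mathcal P$ as above, and set $S\leftarrow\emptyset$.
> 2. Ask $\mathrm{EQ}(G)$, where $G(x)=1$ if and only if $x\sim b$ for some $b\in S$ with $F(b)=1$. If the answer is "YES", halt. Otherwise let $a$ be the counterexample.
> 3. If $a\sim b$ for some $b\in S$ (a *collision*), call FORK$(a)$ and FORK$(b)$.
> 4. Add $a$ to $S$ and go to 2.

Figure 2: *The learner for $\mathcal C^*$.*

**Claim 1** *At the end of every round, the counterexamples received so far are pairwise separated. There are at most $m(q-1)$ collisions.*

**Proof:** Suppose the points of $S$ are pairwise separated when $a$ arrives. If there is no collision, then $a$ is separated from all of them.

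Otherwise $a\sim b$ for exactly one $b\in S$, so $G(a)=F(b)$. Since $a$ is a counterexample, $F(a)\ne F(b)$, and hence $g_i(a)\ne g_i(b)$ for some $i$. Before the two calls to FORK, the hypothesis of $c_{g_i}$ has equal values at $a$ and $b$, because $a\sim b$. After the calls, the hypothesis of $c_{g_i}$ agrees with $g_i$ at both points by Lemma 1, so it has different values there.

Thus $a$ is now separated from $b$, and so from all of $S$. Moreover $c_{g_i}$ has changed. By Lemma 1 this happens at most $q-1$ times for each of the $m$ indices. □

**Proof of Theorem 2:** Put $n=2m(q-1)$. Each collision adds at most two points to $Q$, so $|Q|\le n$. The hypotheses in the pool differ on $Q$, so Sauer's Lemma for $\mathcal H$ gives $|\mathcal P|\le\Phi_d(n)$. The counterexamples differ on these hypotheses, so by Sauer's Lemma for $\mathcal H^\perp$ their number never exceeds
$$\Phi_{d^\perp}(\Phi_d(n))\ \le\ \big((n+1)^d+1\big)^{d^\perp}\ \le\ (n+2)^{d\,d^\perp}\ \le\ p .$$
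Hence the algorithm eventually receives "YES". The three inequalities are strict when $d^\perp\ge2$, $d\ge2$ and $m\ge2$, respectively. In each of these cases the final query also fits within $p$.

For the time bound, note that $|Q|$, $|\mathcal P|$, $|S|$ and the number of calls to FORK are all at most $p$. A call runs at most $|\mathcal P|$ duplicates for at most $T$ steps each. Each of their queries is tested for membership in $\mathcal H$ and evaluated on $Q$. The hypothesis $G$ is a disjunction of at most $|S|$ conjunctions of the functions $h_c$ and their negations. Building it and detecting a collision require only evaluating these functions on $S\cup\{a\}$. The total time is $poly(p,T)$. □

Since $q\le T$ and $d^\perp<2^{d+1}$ [As83], the time is polynomial in $m$ and $T$ whenever $\mathcal H$ has constant VC-dimension.

### 3.1 The Final Query

This subsection concerns only how queries are counted, and is not used in the proof.

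To see that the exception in Theorem 2 is necessary, let $X$ have two points, let $g$ be nonconstant, and take $\mathcal C=\{g\}$ and $\mathcal H=\{g,0\}$. Then $q=d=d^\perp=1$, and $p=2$ for $m=1$. All four functions on $X$ have the form $f(g)$. An adversary can refute the first query at one point and the second query at the other, so three queries are needed.

One may instead allow ALG to output its last hypothesis without asking it. We then regard that output as query number $q+1$, and COMPOSE asks at most $\Phi_{d^\perp}(\Phi_d(2mq))+1$ queries. For $q\ge 1$ and $d,d^\perp\ge2$ this is still at most $p$, because $\Phi_k(n)\le n^k$ for $n,k\ge2$, strictly when $n\ge3$. In dimension one the estimate $\Phi_k(n)\le n^k$, which is used in [B98], fails, since $\Phi_1(n)=n+1$. If either dimension is one, the calculation above gives $(2mq+2)^{d\,d^\perp}+1$ queries under this convention.
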